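# WaveCluster with Additive Noise: The N/log N Barrier for Recovering Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

WaveCluster finds clusters of arbitrary shape as the connected components of the significant cells of a wavelet-transformed count matrix. A common way to make it differentially private is to publish linear measurements of the counts with data-independent noise, and to cluster afterwards. We determine how much cluster structure survives such a release, on a $d$-dimensional grid of $N$ cells with a public density threshold and a fixed privacy budget $\epsilon$.

We study two tasks. One is to count the clusters. The other is to decide whether two regions are joined by $k^+$ disjoint paths of significant cells, or whether every path between them meets at least $k^-$ non-significant cells. A mechanism designed for either task needs only error, or margins $k^\pm$, of order $1/\epsilon$.

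For the Haar transform and $d\ge3$, we prove that every $\epsilon$-differentially private additive-noise mechanism has worst-case counting error $\Omega(N/\log N)$, however its noise is correlated and whatever post-processing follows. It also fails to decide connectivity between opposite faces when $k^+k^-\le cN/\log N$ and each margin is at most a small constant fraction of its largest possible value. Both bounds are tight: for every finitely supported wavelet, near-linear-time post-processing of the plain Laplace histogram attains them. In the plane, the lower bounds hold with a loss of $(\log N)^{o(1)}$.

## 1. Introduction

Density-based clustering describes a dataset by the regions where it is dense and by the way these regions are connected. WaveCluster [2] does this on a grid. It counts the records in each cell, smooths the counts with a wavelet transform, keeps the cells above a threshold, and returns their connected components.

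Chen, Yu and Chirkova [1] observed that even the number of clusters can reveal whether a person is in the data, and they studied WaveCluster under differential privacy [3]. They found that clustering the output of a general data-publishing method often merges or splits clusters. They therefore added Laplace noise to the count matrix (PrivQT) and refined the choice of threshold. Their utility theorems describe which cells are reported as significant, but not how those cells are connected.

This leaves a basic question open. Noisy counts might contain the cluster structure in a form that a better decoder could extract. Failing that, better noise might help, since correlated noise greatly improves range queries [4, 5, 6].

We answer this question for all *additive* mechanisms, which release fixed linear measurements of the counts plus noise that does not depend on the data. The class includes PrivQT, Privelet [4], fixed quadtrees [5], and the matrix and $K$-norm mechanisms [6, 7]. Arbitrary post-processing, including synthetic data generation, is allowed.

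We consider the number of clusters, and connectivity between two regions. One record can change connectivity, so we ask for it only when it is robust: either $k^+$ disjoint significant paths join the regions, or every path between them meets at least $k^-$ non-significant cells. For fixed $\epsilon$, a public threshold and a grid of $N=L^d$ cells, the results are as follows.

| Mechanism | Error in the number of clusters | Margins for connectivity |
|---|---|---|
| Designed for the task | $O(1/\epsilon)$ | $k^\pm=O(1/\epsilon)$ |
| Best additive, $d\ge3$ | $\Theta(N/\log N)$ | $k^+k^-=\Theta(N/\log N)$ |
| Best additive, $d=2$ | $N/(\log N)^{1+o(1)}$ | $k^+k^-=N/(\log N)^{1+o(1)}$ |

The upper bounds (Theorems 2–4) hold for every finitely supported wavelet and every pair of regions. The lower bounds (Theorem 5) are worst-case bounds for the Haar transform. For connectivity they concern opposite faces, with $k^+\le L^{d-1}/\Lambda$ and $k^-\le L/\Lambda$. Here $\Lambda$ is a constant for $d\ge3$ and is $(\log N)^{o(1)}$ for $d=2$.

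For example, on an $L\times L$ grid no additive mechanism can reliably distinguish $L/(\log L)^{0.51}$ disjoint bridges between two sides from a separation of the same strength. A direct private test needs only $O(1/\epsilon)$ bridges. Correlating the noise gains at most a constant factor for $d\ge3$, since our upper bounds use only the noisy matrix of PrivQT.

The lower bound rests on a small pattern of cells whose connectivity is hidden from every additive mechanism, with the hiding multiplying across copies. The upper bound expresses robust connectivity through a polynomial of logarithmic degree. It evaluates this polynomial after adding *more* noise, and then extrapolates to zero noise.

## 2. Related Work

Chen et al. [1] is the closest work. Qiu and Yi [8] post-process a noisy histogram to approximate DBSCAN. They relax the radius by a factor $3+\eta$ and the density threshold by a logarithmic amount, and they prove lower bounds on both relaxations. Their guarantee does not say what can be recovered when the threshold is kept and the connections themselves are robust. Kalemaj et al. [9] count connected components under node privacy with a mechanism designed for that task. For linear queries on large datasets, additive mechanisms are nearly optimal [7, 10]. Our results show a gap of $N^{1-o(1)}$ for cluster statistics.

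Arias-Castro et al. [11] studied the detection of a hidden path in independent noise. Benjamini et al. studied the noise sensitivity of percolation crossings [12] and percolation under limited independence [13]. We are not aware of earlier tight bounds for robust connectivity from noisy cells, or of bounds that cover arbitrary private additive noise.

Our proofs use several known ideas. Pairing polynomial approximation with moment matching is standard in functional estimation [14]. Adding noise and extrapolating is the method of Cook and Stefanski [15], and Calmon et al. [16] study unbiased estimation under Laplace noise. Counting only small components goes back to Chazelle et al. [17]. Our connectivity polynomial adapts the flow and potential witnesses used in quantum algorithms for $s$–$t$ connectivity [18, 19]. Singular-integral estimates were used to control fluctuations of effective conductance by Biskup et al. [20].

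For the lower bound, the planted pattern of Lemma 4 resembles the hard distribution for set disjointness [21], and the lemma is related in spirit to the limits of two-party privacy [22]. Minsky and Papert [23] encoded parity in connectivity. The planar construction uses the nested balanced words of Ambainis et al. [24], together with the bound of Aaronson et al. [25] relating spectral sensitivity to approximate degree. We reprove the forms we need.

## 3. Preliminaries

### 3.1 Differential Privacy

The input is a matrix $M$ of nonnegative integer counts. Two inputs are neighbors if they differ by one in one entry. A mechanism is $\epsilon$-differentially private if the probability of each output event changes by a factor of at most $e^\epsilon$ between neighbors. Adding Laplace noise of scale $s/\epsilon$ to a statistic of sensitivity $s$ achieves this [3]. The *Laplace histogram* adds independent noise of scale $1/\epsilon$ to every count.

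**Definition 1 (additive mechanism).** An additive mechanism releases $RM+Z$, followed by arbitrary post-processing. Here $R$ is a fixed real matrix acting on $M$ as a vector, $Z$ is a random vector whose law does not depend on $M$, and the release $RM+Z$ is $\epsilon$-differentially private.

By group privacy, for every nonnegative integer vector $z$ and every measurable $\phi\ge0$,

$$\mathbb E\,\phi(Z+Rz)\le e^{\epsilon\|z\|_1}\,\mathbb E\,\phi(Z).\tag{1}$$

### 3.2 WaveCluster

Let $V=\{1,\dots,L\}^d$, with $d\ge2$ and $N=L^d$, index the transformed values. We call its elements *cells*. A cell is *significant* if its value is at least a public threshold. This gives a *pattern* $x(M)\in\{0,1\}^V$, defined for every integer array $M$, even one with negative entries. Two cells are adjacent if they differ by one in one coordinate. The clusters are the connected components of the significant cells.

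The transform has *width* $w$ if each $x_v$ depends on at most $w$ counts and each count affects at most $w$ cells. Every finitely supported wavelet at a fixed level has bounded width. For the level-one Haar transform, the cells are disjoint blocks of $2^d$ counts, and $x_v=1$ exactly when the block sum is at least an integer $t\ge1$.

In [1] the threshold is chosen as a percentile. We take it as given, in order to isolate the cluster identification step.

Fix nonempty regions $S,T\subseteq V$. Let $\kappa^+(x)$ be the largest number of disjoint paths of significant cells from $S$ to $T$. By Menger's theorem, this is the least number of cells whose removal destroys all such paths. Let $\kappa^-(x)$ be the least number of non-significant cells on any path from $S$ to $T$. Exactly one of these two numbers is positive.

**Problem Statement.** In the *counting problem* we estimate the number of clusters. In the *connectivity problem* with integer margins $k^+,k^-\ge1$, we are promised that $\kappa^+\ge k^+$ (*joined*) or $\kappa^-\ge k^-$ (*separated*), and we must decide which.

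Throughout, $d$, $w$ and $\epsilon>0$ are fixed and $N$ is large. The positive constants $c$ and $C$ depend only on $d$, $w$ and $\epsilon$, and may change from line to line.

## 4. Approaches

### 4.1 Direct Perturbation (Direct)

For counting, Direct releases the number of clusters plus Laplace noise of scale $2dw/\epsilon$. For connectivity, it releases the sign of $\kappa^+-\kappa^-$ plus Laplace noise of scale $2w/\epsilon$. These standard mechanisms are not additive, because the statistics are nonlinear. They serve as our benchmark.

### 4.2 Noise Extrapolation (Extrapolate)

The remaining techniques use only the Laplace histogram. Rounding its entries gives $M$ plus independent integer noise with some law $\nu$. We first invert $\nu$ under convolution.

Write $\delta_j$ for a point mass, and put $h=\cosh(\epsilon/2)$ and $\gamma(j)=\tanh(\epsilon/2)e^{-\epsilon|j|}$. Direct calculation gives

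$$\nu=h\gamma-(h-1)\delta_0,\qquad \gamma^{-1}=\delta_0-\frac{\delta_1+\delta_{-1}-2\delta_0}{4(h^2-1)},\qquad \|\gamma^{-1}\|_1=\frac{h^2}{h^2-1}.$$

Since $\frac{h-1}{h}\|\gamma^{-1}\|_1=\frac h{h+1}<1$, the series

$$\nu^{-1}=\frac{\gamma^{-1}}h*\sum_{j\ge0}\Big(\frac{h-1}h\gamma^{-1}\Big)^{*j}$$

converges in $\ell_1(\mathbb Z)$. Let $K=\|\nu^{-1}\|_1$, and define

$$q_s=(1-s)\,\frac{|\nu^{-1}|}{K}+s\,\nu^{-1}.$$

Every $q_s$ has total mass one. For $|s|\le1/(K+1)$ it is a probability distribution, while $q_1=\nu^{-1}$.

> **Algorithm 1: Extrapolate**
>
> **Input:** the Laplace histogram, a statistic $F$, a degree $n\ge1$
>
> **Output:** an estimate of $F(M)$
>
> 1. Round the noisy counts to obtain $Y$.
> 2. For $i=0,\dots,n$, put $s_i=\cos(i\pi/n)/(K+1)$. Obtain $Y_i$ by adding an independent sample of $q_{s_i}$ to each entry of $Y$.
> 3. Return the value at $s=1$ of the polynomial of degree at most $n$ through the points $(s_i,F(Y_i))$.

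### 4.3 Counting Small Clusters (ExtCount)

Let $D=\lfloor c\log N\rfloor$ for a small constant $c$, and let $F$ be the number of clusters with at most $D$ cells. ExtCount runs Extrapolate on $F$ with $n=(2d+1)wD$.

### 4.4 Spectral Connectivity Test (ExtConn)

If the all-significant pattern is not joined, or the empty pattern is not separated, only one answer is possible and we return it. Otherwise every $S$–$T$ path has at least $k^-$ cells, and $k^+$ disjoint such paths exist. Hence

$$Q:=\frac N{k^+k^-}\ge1.$$

Put $\ell=\lceil k^-/3\rceil$. Let $S'$ and $T'$ be the sets of cells within graph distance $\ell-1$ of $S$ and $T$.

Embed $V$ in the torus $\mathbb T=(\mathbb Z/2L)^d$, and let $\partial_i$ be the forward difference in direction $i$. We work in a Euclidean space with $d+2$ coordinates for each site of $\mathbb T$. The first $d$ represent the edges leaving the site. The last two represent links to a source and to a sink. For $\psi:\mathbb T\to\mathbb R$, define

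$$B\psi=(\partial_1\psi,\dots,\partial_d\psi,\ \psi/\ell,\ \psi/\ell),\qquad E=(0,\dots,0,\ -\mathbf 1/\ell,\ \mathbf 1/\ell),\qquad \mathbf e=E/\|E\|_2.$$

The vector $\mathbf e$ is orthogonal to the range of $B$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf e$ and that range.

Given a pattern, an edge coordinate is *open* if both its endpoints are significant cells of $V$. A source coordinate is open at each significant cell of $S'$, and a sink coordinate is open at each significant cell of $T'$. Let $P$ be the projection onto the open coordinates.

Put $D=\lceil C_1Q\rceil$, where $C_1$ is a large constant depending on $d$. Define the degree-$D$ polynomial $g$ and the statistic $f$ by

$$g(\sin^2\alpha)=\frac{\sin((2D+1)\alpha)}{(2D+1)\sin\alpha},\qquad f=\|g(\Pi P\Pi)\,\mathbf e\|_2^2.$$

ExtConn runs Extrapolate on $f$ with $n=4wD$. It answers "joined" if the estimate is below $1/(4d+8)$, and "separated" otherwise.

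**Discussion.** Robustly joined regions carry a flow that is spread over many cells. Robustly separated regions admit a slowly varying potential. The statistic $f$ detects which of the two exists without locating any individual path.

## 5. Privacy and Utility Analysis

### 5.1 Privacy Analysis

**Theorem 1.** *Each version of Direct is $\epsilon$-differentially private. ExtCount and ExtConn are $\epsilon$-differentially private additive mechanisms.*

*Proof.* Changing one cell changes the number of clusters by at most $2d$, and each of $\kappa^\pm$ by at most one. One record changes at most $w$ cells, so Direct is a Laplace mechanism. The other two techniques post-process the Laplace histogram. ∎

### 5.2 Utility Analysis

#### 5.2.1 Utility Analysis for Direct

**Theorem 2.** *Direct counts clusters with expected absolute error $2dw/\epsilon$. It solves the connectivity problem with failure probability at most $\frac12\exp(-\epsilon\min(k^+,k^-)/2w)$.*

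*Proof.* These are the mean absolute value and the tail probability of the Laplace noise. ∎

#### 5.2.2 Utility Analysis for ExtCount

**Lemma 1.** *Let $F$ be a finite sum of bounded functions, each depending on at most $n$ counts. Suppose that $F$ has variance at most $v$ whenever the counts are independent. Then Extrapolate is unbiased for $F(M)$ and has standard deviation at most $(2K+2)^n\sqrt v$.*

*Proof.* Let $\Phi(s)$ be the integral of $F(M+\cdot)$ against the product of copies of $\nu*q_s$. Each factor is affine in $s$ and has mass one, so $\Phi$ is a polynomial of degree at most $n$. We have $\mathbb E F(Y_i)=\Phi(s_i)$. Also $\Phi(1)=F(M)$, since $\nu*q_1=\delta_0$. This proves unbiasedness.

The estimate has the form $\sum_i c_iF(Y_i)$. The Lagrange weights $c_i$ alternate in sign, because $1$ lies to the right of all the nodes. Therefore $\sum_i|c_i|$ is the value of the degree-$n$ Chebyshev polynomial at $K+1$, which is at most $(2K+2)^n$. Each $Y_i$ has independent entries, so the triangle inequality in $L^2$ finishes the proof. ∎

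We will bound variances by the Efron–Stein inequality. For independent entries it states that $\operatorname{Var}F(Y)\le\frac12\sum_u\mathbb E(F(Y)-F(Y^{(u)}))^2$, where $Y^{(u)}$ has entry $u$ resampled.

**Theorem 3.** *For every transform of width $w$ and every input, ExtCount has root mean squared error $O(N/\log N)$. It uses $O(N\log N)$ arithmetic operations and noise samples.*

*Proof.* Whether a given connected set of at most $D$ cells is a cluster depends on at most $(2d+1)wD$ counts. Changing one count arbitrarily changes $F$ by at most $(2d+1)w$, and at most $wN$ counts matter. Thus $v=O(N)$.

By Lemma 1 the standard deviation is at most $C^D\sqrt N$. This is at most $N^{3/4}$ when the constant in $D$ is small. The bias is the number of clusters with more than $D$ cells, which is at most $N/D$. Each of the $O(\log N)$ evaluations of $F$ takes linear time. ∎

#### 5.2.3 Utility Analysis for ExtConn

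**Lemma 2.** *If the pattern is separated, then $f\ge1/(2d+4)$. If it is joined, then $f\le1/(8d+16)$.*

*Proof.* Write $H=\Pi P\Pi$. Its spectrum lies in $[0,1]$. The polynomial $g$ satisfies $g(0)=1$, and $\lambda g(\lambda)^2\le(2D+1)^{-2}$ for $\lambda\in[0,1]$.

*Separated case.* Let $\rho(v)$ be the least number of non-significant cells on a path from $S$ to $v$. It differs by at most one between adjacent cells, and it is equal on adjacent significant cells. On significant cells of $S'$ we have $\rho\le\ell-1$. On $T'$ we have $\rho\ge k^--\ell+1\ge2\ell-1$. Set

$$\psi(v)=1-2\min\Big\{1,\ \max\Big\{0,\ \frac{\rho(v)-\ell+1}{\ell}\Big\}\Big\},$$

and extend $\psi$ to $\mathbb T$ by reflection in each coordinate.

The vector $E+B\psi$ vanishes on every open coordinate, and its entries have magnitude at most $2/\ell$. Hence $\varphi=(E+B\psi)/\|E\|_2$ satisfies

$$H\varphi=0,\qquad\langle\varphi,\mathbf e\rangle=1,\qquad\|\varphi\|_2^2\le2d+4.$$

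It follows that $1=\langle\varphi,g(H)\mathbf e\rangle\le\sqrt{(2d+4)f}$.

*Joined case.* Take $k^+$ disjoint significant paths. Each has at least $\ell$ cells. Its first $\ell$ cells lie in $S'$, and its last $\ell$ cells lie in $T'$. Define $\theta$ to be $-1/k^+$ on the source coordinates of the first $\ell$ cells, and $1/k^+$ on the sink coordinates of the last $\ell$ cells.

For one path $v_1,v_2,\dots$, these coordinates contribute to $\langle\theta,B\psi\rangle$ the difference between the two end averages of $\psi$, divided by $k^+$. That difference equals $\sum_j\beta_j(\psi(v_{j+1})-\psi(v_j))$, with coefficients $\beta_j\in[0,1]$ that do not depend on $\psi$. Put $\pm\beta_j/k^+$ on the edges of the path so as to cancel it, and put zero on all remaining coordinates. Then

$$P\theta=\theta,\qquad B^{\top}\theta=0,\qquad\langle\theta,E\rangle=2,\qquad\|\theta\|_2^2\le3N/(k^+)^2.$$

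Since $\|E\|_2^2=2^{d+1}N/\ell^2$, the vector $\theta'=\|E\|_2\,\theta/2$ satisfies $\Pi P\theta'=\mathbf e$ and $\|\theta'\|_2^2\le27\cdot2^{d-1}Q^2$. Therefore

$$f\le\|g(H)\Pi P\|^2\,\|\theta'\|_2^2=\|Hg(H)^2\|\,\|\theta'\|_2^2\le\frac{27\cdot2^{d-1}Q^2}{(2D+1)^2}.$$

This is at most $1/(8d+16)$ when $C_1$ is large. ∎

Next we show that $f$ depends only weakly on individual counts. We use the discrete Calderón–Zygmund inequality, which follows from Lust-Piquard's bound for discrete Riesz transforms [26]. Let $\Delta=\sum_i\partial_i^{\top}\partial_i$. There is a constant $C_d$, independent of $L$, such that

$$\|\partial_i\partial_j\psi\|_4\le C_d\|\Delta\psi\|_4\qquad\text{for all }\psi:\mathbb T\to\mathbb R\text{ and all }i,j.\tag{2}$$

**Lemma 3.** *The statistic $f$ is a finite sum of bounded functions of at most $4wD$ counts each. Whenever the counts are independent, $\operatorname{Var}f\le C^D/N$.*

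*Proof.* We first show that $\|\Pi\|_{4\to4}\le C$. We have

$$\Pi=\mathbf e\mathbf e^{\top}+BGB^{\top},\qquad G=(\Delta+2\ell^{-2})^{-1}.$$

The first term has norm $\|\mathbf e\|_4\|\mathbf e\|_{4/3}=1$. Up to signs and translations, the blocks of the second term are $\ell^{-2}G$, $\ell^{-1}\partial_iG$ and $\partial_i\partial_jG$.

The operator $2\ell^{-2}G$ is convolution with a probability distribution, so it has norm at most one. Hence $\Delta G=I-2\ell^{-2}G$ has norm at most two, and (2) bounds $\partial_i\partial_jG$. For the remaining blocks, let $J=I+\partial_i$ be the unit translation. The identity $J^\ell-I=\ell\partial_i+\sum_{j<\ell}(J^j-I)\partial_i$ gives

$$\ell^{-1}\|\partial_i\psi\|_4\le2\ell^{-2}\|\psi\|_4+\tfrac12\|\partial_i^2\psi\|_4,$$

which bounds $\ell^{-1}\partial_iG$.

Consequently the vectors $a_i=(\Pi P)^i\mathbf e$ satisfy $\|a_i\|_4^4\le C^i/N$ for every pattern.

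Now write $g(\lambda)^2=\sum_{j\le2D}\alpha_j\lambda^j$. All roots of $g$ are positive, so the absolute values of its coefficients sum to $g(-1)\le6^D$. Thus

$$f=\sum_{j\le2D}\alpha_j\,\mathbf e^{\top}(P\Pi)^j\mathbf e,\qquad\sum_j|\alpha_j|\le36^D.$$

Each entry of $P$ depends on at most $2w$ counts. This proves the first claim.

Let $I_u$ be the set of coordinates whose openness can depend on count $u$. Then $|I_u|\le(2d+2)w$, and each coordinate lies in at most $2w$ of these sets. Changing count $u$ arbitrarily replaces $P$ by a projection $P'=P+X$, where $X$ is diagonal, supported on $I_u$, and of norm at most one.

Expand $\mathbf e^{\top}(P'\Pi)^j\mathbf e$, and group the terms by the first and last occurrence of $X$. Between those occurrences, the terms sum to a product of copies of $\Pi$ and $P'$, which has norm at most one. Outside them stand two of the vectors $a_i$. The change in $f$ is therefore at most

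$$36^D\Big(\sum_{i<2D}\|a_i|_{I_u}\|_2\Big)^2.$$

By Hölder's inequality, the squares of these bounds sum over $u$ to at most

$$36^{2D}(2D)^3\,C\sum_{i<2D}\|a_i\|_4^4\le C^D/N.$$

The Efron–Stein inequality completes the proof. ∎

**Theorem 4.** *For every transform of width $w$ and all regions $S,T$, if $k^+k^-\ge CN/\log N$, then ExtConn solves the connectivity problem with failure probability $O(N^{-1/2})$. It uses $O(N\log^3N)$ arithmetic operations and noise samples, apart from the initial data-independent check.*

*Proof.* By Lemmas 1 and 3, the estimate of $f$ is unbiased and has standard deviation at most $C_2^D/\sqrt N$ for a constant $C_2$. We have $D=O(Q)$ and $Q\le(\log N)/C$. For large $C$, the standard deviation is therefore at most $N^{-1/4}$. Lemma 2 and Chebyshev's inequality give the failure bound.

There are $O(\log N)$ evaluations of $f$. Each applies $\Pi$ a total of $O(\log N)$ times, and one application takes $O(N\log N)$ operations by the fast Fourier transform. ∎

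## 6. Limits of Additive Noise

Let $\Lambda$ be a sufficiently large constant if $d\ge3$. If $d=2$, let $\Lambda=\exp(C\sqrt{\log\log N})$ with $C$ sufficiently large.

**Theorem 5.** *Consider the level-one Haar transform with any integer threshold $t\ge1$, and any $\epsilon$-differentially private additive mechanism.*

*(a) Let $S$ and $T$ be opposite faces of $V$, and suppose that*

$$k^+\le L^{d-1}/\Lambda,\qquad k^-\le L/\Lambda,\qquad k^+k^-\le\frac N{\Lambda\log N}.$$

*On some input satisfying the promise, the mechanism answers the connectivity problem incorrectly with probability at least $1/2-o(1)$.*

*(b) On some input, its estimate of the number of clusters is wrong by at least $N/(\Lambda\log N)$ with probability at least $1/2-o(1)$.*

### 6.1 Hidden Switches

We realize a pattern $x$ by placing $t-1+x_v$ records in one fixed entry of block $v$, and none in its other entries. Up to a fixed translation, the release is $R'x+Z$, where $R'$ consists of columns of $R$.

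For a signed measure $\sigma$ on the patterns of some set of cells, define

$$\|\sigma\|_*=\sup_{|\tau|\le1}\Big|\sum_x\sigma(x)\,\mathbb E\,\tau(R'x+Z)\Big|.$$

Here $\tau$ ranges over measurable functions, and $x$ is extended by zeros. For two distributions, $\frac12\|\mu_1-\mu_0\|_*$ is the total variation distance between their releases. Translates of $\tau$ are also allowed in the supremum, so

$$\|\sigma\otimes\mu\|_*\le\|\sigma\|_*\tag{3}$$

for every probability distribution $\mu$ on other cells.

**Definition 2 (switch).** A *switch* is a box of cells with two distributions $\mu_1,\mu_0$ on its patterns. The only significant cells on the boundary of the box are two *terminals*, at the centers of opposite faces. A sample is *faulty* if it comes from $\mu_1$ and does not connect the terminals, or comes from $\mu_0$ and does. The switch is *exact* if faults never occur.

Put $\sigma=(\mu_1-\mu_0)/2$. The switch is *$\eta$-hidden* if $\|\sigma^{\otimes j}\|_*\le\eta^j$ for every $j$ and every placement of $j$ disjoint copies.

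**Lemma 4.** *There is an exact $(1/32)$-hidden switch of constant size in every dimension $d\ge2$.*

*Proof.* Draw a planar ladder with $n$ well-separated rungs, and attach one terminal to each rail. All cells of the ladder are significant, except for two variable cells on each rung. The terminals are connected exactly when some rung is in state $11$.

Let $\upsilon$ be uniform on $\{00,10,01\}$. Under $\mu_0$, the rungs are independent with law $\upsilon$. Under $\mu_1$, one uniformly chosen rung is then reset to $11$. This switch is exact.

Split the planted change as

$$\delta_{11}-\upsilon=(\delta_{01}-\upsilon)+(\delta_{11}-\delta_{01}).$$

The first term is $h_0\upsilon$, where $h_0=3\cdot\mathbf 1_{01}-1$. The second is $h_1\upsilon$ translated by one in the second variable cell, where $h_1=3(\mathbf 1_{10}-\mathbf 1_{00})$. Under $\upsilon$, both $h_0$ and $h_1$ have mean zero and second moment at most $6$.

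Take $j$ copies, and let $\xi\sim\mu_0^{\otimes j}$. For $r\in\{0,1\}^j$ and $i\in[n]^j$, put

$$h_{r,i}(\xi)=\prod_{p=1}^jh_{r_p}(\xi_{p,i_p}),$$

where $\xi_{p,i_p}$ is the state of rung $i_p$ in copy $p$. Then $\sigma^{\otimes j}$ is the average, over $r$ and $i$, of the measure $h_{r,i}\,\mu_0^{\otimes j}$ translated by a $0$–$1$ vector $z_{r,i}$ with at most $j$ ones.

Fix $\tau$ with $|\tau|\le1$, and set

$$\phi_{r,i}(y)=\mathbb E_\xi\big[h_{r,i}(\xi)\,\tau(y+R'\xi)\big].$$

The term indexed by $(r,i)$ contributes $\mathbb E\,\phi_{r,i}(Z+R'z_{r,i})$. By (1), its absolute value is at most $e^{\epsilon j}\,\mathbb E|\phi_{r,i}(Z)|$.

For fixed $r$, the functions $h_{r,i}$ are orthogonal and have squared norms at most $6^j$. Bessel's inequality gives $\sum_i\phi_{r,i}(y)^2\le6^j$ for every $y$. The average over $i$ of $|\phi_{r,i}(y)|$ is thus at most $(6/n)^{j/2}$, and

$$\|\sigma^{\otimes j}\|_*\le\big(e^\epsilon\sqrt{6/n}\big)^j.$$

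Take $n=\lceil6\cdot32^2e^{2\epsilon}\rceil$. ∎

Switches can be composed. Draw a graph with a source, a sink and $n$ marked edges along lattice paths that meet only at common endpoints. Stretch the drawing enough to splice a copy of an exact switch into each marked edge without creating other contacts. Make the rest of the drawing significant, and all other cells non-significant.

A vector $z\in\{\pm1\}^n$ specifies the states of the copies. Independently for each $i$, copy $i$ is sampled from $\mu_1$ if $z_i=1$, and from $\mu_0$ otherwise. Two distributions $\pi_1,\pi_0$ for $z$ then define a new switch.

**Lemma 5.** *Suppose that the inner switch is $\eta$-hidden, and that $\pi_1$ and $\pi_0$ have the same marginal on every set of at most $D$ coordinates. Then the new switch is $\eta'$-hidden, where*

$$\eta'=\sum_{j>D}\binom nj\eta^j.$$

*Proof.* Let $\bar\mu=(\mu_1+\mu_0)/2$. Given $z$, copy $i$ has law $\bar\mu+z_i\sigma$. The half-difference of the new switch is therefore

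$$\sum_{A\subseteq[n]}c_A\,\sigma^{\otimes A}\otimes\bar\mu^{\otimes A^c},\qquad c_A=\frac12\Big(\mathbb E_{\pi_1}\prod_{i\in A}z_i-\mathbb E_{\pi_0}\prod_{i\in A}z_i\Big).$$

Here $|c_A|\le1$, and $c_A=0$ when $|A|\le D$. Expand any tensor power of this sum, and apply (3) and the hiding property to each term. ∎

### 6.2 Switches of Nearly Logarithmic Volume

In three dimensions we can compute parity with crossing wires. In the plane we instead use walks that stay in a narrow strip.

**Lemma 6.** *For every large $D$ there are integers $b\le D\,e^{O(\sqrt{\log D})}$ and $W\le e^{O(\sqrt{\log D})}$, with $b$ odd, and distributions $\pi_1,\pi_0$ on $\{\pm1\}^b$ with the following properties. They agree on every set of at most $D$ coordinates. With probability at least $143/144$, all partial sums lie in $[-W,W]$ and the total sum is $+1$ under $\pi_1$, or $-1$ under $\pi_0$.*

*Proof.* Put $h=\lceil\sqrt{\log D}\rceil$ and $m=\lceil(144D)^{1/h}\rceil$. A word of level zero is a single sign. A word of level $j$ is a concatenation of $2m+1$ words of level $j-1$ whose total sum is $\pm1$. Words of level $h$ have length $b=(2m+1)^h$, and their partial sums are bounded by $W=h(m+1)$. These parameters have the stated sizes.

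Let $X_+$ and $X_-$ be the sets of level-$h$ words with sums $+1$ and $-1$. They have equal size. By induction, each word in either set has exactly $\lambda=(m+1)^h\ge144D$ hypercube neighbors in the other set.

Let $p$ be a polynomial of degree at most $D$ with $|p|\le1$ on the cube. Let $A$ be the adjacency matrix of the cube, and let $\mathsf P$ be multiplication by $p$. In the Fourier basis, $A$ has eigenvalue $b-2j$ on level $j$, and $\mathsf P$ changes the level by at most $D$. Thus $s\mapsto e^{\mathrm isA}\mathsf Pe^{-\mathrm isA}$ is a matrix-valued trigonometric polynomial of degree at most $2D$ and norm at most one.

Bernstein's inequality bounds its derivative at zero, giving $\|A\mathsf P-\mathsf PA\|\le2D$. On the other hand,

$$\mathbf 1_{X_-}^{\top}(A\mathsf P-\mathsf PA)\mathbf 1_{X_+}=\lambda|X_+|\big(\mathbb E_{X_+}p-\mathbb E_{X_-}p\big),$$

where the expectations are uniform. Hence $|\mathbb E_{X_+}p-\mathbb E_{X_-}p|\le2D/\lambda\le1/72$.

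By the Hahn–Banach theorem, this functional on polynomials of degree at most $D$ is represented by a signed measure $\zeta=\zeta_+-\zeta_-$ with $\|\zeta\|_1\le1/72$. Taking $p=1$ shows that $\zeta_+$ and $\zeta_-$ have equal mass, at most $1/144$. Let $\pi_1$ and $\pi_0$ be the normalizations of $\operatorname{Unif}(X_+)+\zeta_-$ and $\operatorname{Unif}(X_-)+\zeta_+$. ∎

**Lemma 7.** *There is a number $\Lambda_0$, constant for $d\ge3$ and at most $\exp(O(\sqrt{\log\log N}))$ for $d=2$, with the following property. Every box with sides at least $\Lambda_0$ and volume at least $\Lambda_0\log N$ supports an $N^{-2}$-hidden switch between any prescribed pair of opposite faces. The switch is exact for $d\ge3$, and has fault probability at most $1/144$ for $d=2$.*

*Proof.* *The case $d\ge3$.* Pass two wires through $b=\lceil2\log_2N\rceil$ stages. Each stage has four marked edges, joining each of its two inputs to each of its two outputs. A sign $z_i$ turns on the two straight edges of stage $i$ if $z_i=1$, and the two crossing edges otherwise. A stage can be drawn in constant volume in three dimensions.

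Attach the source and the sink to the first wire at the two ends. They are connected exactly when $\prod_iz_i=1$. The uniform distributions on products $1$ and $-1$ agree on every $b-1$ signs, and each marked edge depends on one sign. With the switch of Lemma 4 on every marked edge, Lemma 5 gives

$$\eta'\le2^{4b}\,32^{-b}\le N^{-2}.$$

Cut the box into cubes of a large constant side, and thread the stages through these cubes along a snake-shaped path. This needs volume $O(\log N)$.

*The case $d=2$.* We first strengthen the inner switch. Connect copies 1 and 2 in series, connect copies 3 and 4 in series, and put the two branches in parallel. Let $\pi_1$ be uniform on $\pm(1,1,-1,-1)$, and let $\pi_0$ be uniform on $\pm(1,-1,1,-1)$.

The result is planar and exact, and the one-coordinate marginals agree. By Lemma 5 it is $16\eta^2$-hidden. Starting from Lemma 4, $j$ rounds give hiding parameter at most $2^{-2^j}$ and side at most $C^{j+1}$. So for every large $n$ there is an exact $(1/4n)$-hidden switch of side $s=(\log n)^{O(1)}$.

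Apply Lemma 6 with $D=\lceil\log_2N\rceil$. Take the planar graph with vertices $(i,j)$, where $0\le i\le b$, $|j|\le W$ and $i+j$ is even. Its $n=O(bW)$ edges join $(i-1,j)$ to $(i,j\pm1)$, and all are marked. Sign $z_i$ turns on exactly the edges from $(i-1,j)$ to $(i,j+z_i)$.

Let the source be $(0,0)$ and the sink be $(b,1)$. The edges that are on in each stage form a matching. The source is therefore connected to the sink exactly when the partial sums stay in $[-W,W]$ and end at $1$. The fault probability is at most $1/144$.

Each marked edge depends on one sign. With a $(1/4n)$-hidden switch on every edge, Lemma 5 gives

$$\eta'\le\sum_{j>D}4^{-j}\le N^{-2}.$$

The drawing is a strip of length $O(sb)$ and width $O(sW)$. Cut the box into squares of side $CsW$, and thread the strip through them along a snake-shaped path, with $W$ stages in each square. At each turn, the parallel wires are nested and do not cross. This needs sides $O(sW)$ and area $O(s^2W(b+W))$, as claimed.

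In both cases, we leave a margin in the box and use it to wire the source and the sink to the prescribed terminals. ∎

### 6.3 Proof of Theorem 5

Each construction below places at most $N$ independent switches from Lemma 7 in disjoint boxes and fixes all other cells. Under distribution $\mathcal D_1$ every switch uses $\mu_1$, and under $\mathcal D_0$ every switch uses $\mu_0$. Changing one switch at a time and using (3), the releases under $\mathcal D_1$ and $\mathcal D_0$ have total variation distance at most $1/N$.

It therefore suffices to show that, with probability $1-o(1)$, the two distributions require different answers. We take $\Lambda\ge C\Lambda_0^d$ with $C$ large, so that all boxes below satisfy Lemma 7.

*Part (a), $d\ge3$.* Divide the axis from $S$ to $T$ into $k^-$ nearly equal intervals. Divide every other axis into $\lceil(k^+)^{1/(d-1)}\rceil$ nearly equal intervals. Put a switch directed along the first axis in each resulting box.

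Under $\mathcal D_1$, each line of boxes contains a significant path from $S$ to $T$, so $\kappa^+\ge k^+$. Under $\mathcal D_0$, none of the $k^-$ slabs has a significant crossing, since different boxes in a slab have no significant contact. Every $S$–$T$ path meets a non-significant cell in each slab, so $\kappa^-\ge k^-$.

*Part (a), $d=2$.* Here we must tolerate faults. Increasing a margin to $\lceil\sqrt L\rceil$ preserves the hypotheses and only strengthens the promise, so assume $k^\pm\ge\sqrt L$.

Divide the grid into nearly equal tiles, with $a=C_3k^-$ columns and $b=C_3k^+$ rows, where $C_3$ is a large integer constant. Each tile holds one significant junction cell. Join horizontally and vertically neighboring junctions through switches, each occupying a constant fraction of a tile in both directions. Wire the first and last columns of junctions to $S$ and $T$.

This gives an $a\times b$ lattice whose bonds are independently faulty with probability at most $1/144$. Call a bond open if its switch connects its terminals.

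For a fixed set of $r$ bonds, the probability that at least half are faulty is at most $2^r144^{-r/2}=6^{-r}$. The lattice and its planar dual contain $O(N3^r)$ self-avoiding paths of length $r$. So with probability $1-o(1)$, every such path of length at least $\sqrt L$ has fewer than half of its bonds faulty. Assume that this holds.

Under $\mathcal D_1$, every left–right cut contains a dual path of at least $b$ bonds, and hence at least $b/2$ open bonds. Deleting one cell does no more harm than deleting the four bonds at one junction. Therefore $\kappa^+\ge b/8\ge k^+$.

Under $\mathcal D_0$, every left–right lattice path has at least $(a-1)/2$ closed bonds. We transfer this bound to cells by assigning a junction to each cell:

- A junction is assigned to itself.
- A significant cell connected to a junction within its own bond or wire is assigned to such a junction.
- Every other significant cell of a bond is assigned to one fixed endpoint of that bond.
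- A non-significant cell is assigned to the junction of its tile.

Adjacent cells receive junctions at lattice distance $O(1)$. Adjacent significant cells receive junctions that are equal or joined by an open bond. An $S$–$T$ path with $r$ non-significant cells thus yields a left–right lattice walk with $O(r+1)$ closed bonds. Hence $\kappa^-\ge c'a-O(1)$ for an absolute constant $c'>0$. This is at least $k^-$ when $C_3$ is large.

*Part (b).* Take a switch in a cube of volume $O(\Lambda_0\log N)$. Let $X$ be its number of clusters. Let $X'$ be the number after its terminals are joined by a wire running outside the cube. Then

$$X-X'=\mathbf 1[\text{the switch does not connect its terminals}].$$

The expectation of the right side differs by at least $1-2/144$ between $\mu_1$ and $\mu_0$. So at least one of $X$ and $X'$ has expectations differing by at least $0.4$.

Place $J\ge cN/(\Lambda_0\log N)$ mutually separated copies of that version in the grid. The expected numbers of clusters under $\mathcal D_1$ and $\mathcal D_0$ differ by at least $0.4J$. The copies are independent, so both standard deviations are $O(\sqrt J\,\Lambda_0\log N)=o(J)$.

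An estimate with error below $J/10$ would therefore identify the distribution, except on an event of probability $o(1)$. Since $J/10\ge N/(\Lambda\log N)$, this proves (b). ∎

**Discussion.** The obstruction does not require cells within one record of the threshold. For a fixed integer $1\le r\le t$, realize a pattern with block sums $t-r+2rx_v$. This replaces $\epsilon$ by $2r\epsilon$ in Lemma 4, and so changes only the constants. Theorem 5 therefore persists when every block sum is at distance $r$ from the threshold, even if $r$ is a large fixed multiple of the noise scale $1/\epsilon$.

## 7. Conclusion

For a public threshold and a fixed privacy budget, we have determined the worst-case limits of additive noise for counting clusters and for deciding robust connectivity. With the Haar transform, the rate is $N/\log N$ in dimension three and above. The Laplace histogram attains it with suitable post-processing, and no other additive mechanism improves its order. Mechanisms that perturb the cluster statistics directly need only constant error or margins.

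Three questions remain. In the plane our bounds differ by a factor $\exp(O(\sqrt{\log\log N}))$. Our constants are large, and we have not determined their dependence on $\epsilon$. Finally, the lower bound does not cover data-dependent measurements, such as adaptive grids.
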